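# Rough Prices and Existence without Concavity for Continuous Nonlinear Programming Problems

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Continuous time programming grew out of the bottleneck problems of Bellman [2]. Tyndall [20] and Levinson [14] proved existence theorems for linear problems, and Hanson and Mond [13] and Farr and Hanson [11] carried them over to concave ones. Reiland and Hanson [18] treated the following form.

*Primal Problem A.* Maximize

$$\int_0^T \Psi(g(z(t),t),t)\,dt$$

subject to

$$z(t)\ge 0,\qquad f(z(t),t)\le h(y(t),t),\qquad y(t)=\int_0^t g(z(s),s)\,ds .$$

Their optimal solution is a weak limit of a maximizing sequence, and concavity is what makes this limit feasible and optimal.

Reiland and Hanson applied their theorem to an oil terminal which sells its products at given market prices, and asserted that a feasible terminal has an optimal policy. The model, however, bounds a concave cumulative production from above as well as from below, so its feasible set need not be convex. We show in Section 6 that the assertion fails for a terminal with polynomial data. Yet the same terminal has an optimal policy once an arbitrarily small Brownian fluctuation is added to the price. This suggests a question: *which price paths guarantee an optimal policy, whatever the technology?*

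Existence without concavity has usually been obtained by restricting the technology. Neustadt [16] required linearity in the state, and Cellina and Colombo [7] and Bressan and Piccoli [5] admitted costs which are concave in the state. Raymond [17] used optimality conditions for a relaxed problem, and Coron, Deng, and Zhang [9] recently introduced a condition of Palais–Smale type. A second group of results gives existence after a generic perturbation of a given problem; see Stegall [19], Zaslavski [22], and Domínguez Corella and Wachsmuth [10]. There the good perturbations depend on the problem and are not identified.

We answer the question for a class of problems, larger in form than Problem A, whose data are Lipschitz in the control and the state and Hölder continuous of order $\kappa$ in time. No concavity is assumed. State constraints are allowed provided the problem is *calm*, as it is for almost every feasible constraint level. Theorems 1 and 2 show that a bounded price path guarantees existence in all calm problems of the class **if and only if** no price coincides, on a set of times of positive measure, with a difference of convex functions of the other prices, these functions being $\kappa$-Hölder in time.

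An explicit trigonometric series has this property, and almost every Brownian path has it exactly when $\kappa\ge\frac12$ (Theorem 3). For a fixed technology with $\kappa\ge\frac12$ and Brownian prices, the optimal policy of a calm problem is almost surely unique and continuous outside a set of Hausdorff dimension at most $\frac12$. This bound is sharp (Theorem 4).

## 2. PRIMAL PROBLEM B

Throughout, $E^n$ is Euclidean space, a prime denotes transposition, $\|\cdot\|$ is the (essential) supremum norm, and $C_p[0,T]$ is the space of continuous $E^p$-valued functions. Given a bounded measurable *price path* $a:[0,T]\to E^n$, Primal Problem B is:

Maximize

$$P(z)=\int_0^T\{\phi(z(t),y(t),t)+a(t)'z(t)\}\,dt \tag{1}$$

subject to

$$z(t)\in Z(y(t),t)\quad\text{a.e. in }[0,T], \tag{2}$$

$$y(t)=\int_0^t g(z(s),y(s),s)\,ds,\qquad 0\le t\le T, \tag{3}$$

and

$$\Gamma(y)\le\rho . \tag{4}$$

Here $z$ is bounded and measurable, $y\in C_p[0,T]$, and each $Z(\eta,t)$ is a nonempty compact subset of $E^n$. The real functional $\Gamma$ is Lipschitz on bounded subsets of $C_p[0,T]$, so (4) can express both state and terminal constraints. A solution $z$ of (2) and (3) is a *policy*, with *trajectory* $y$. It is *feasible* if (4) holds.

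Fix $\kappa\in(0,1]$. A function $F$ on $E^N\times[0,T]$ is called *$\kappa$-regular* if for every bounded subset of $E^N$ there is a constant $\Lambda$ such that

$$|F(\xi,t)-F(\tilde\xi,s)|\le\Lambda\big(|\xi-\tilde\xi|+|t-s|^\kappa\big) \tag{5}$$

for $\xi,\tilde\xi$ in that subset. For compact sets the left side means the Hausdorff distance. We always assume that $\phi$, $g$, and $Z$ are $\kappa$-regular, and that

$$|g(x,\eta,t)|\le C_0(1+|\eta|)\qquad\text{for }x\in Z(\eta,t). \tag{6}$$

By Gronwall's inequality all trajectories lie in the ball of radius $e^{C_0T}$. Replacing $\eta$ in $\phi,g,Z$ by its projection on this ball preserves (6), and so changes neither the policies nor their values. We may therefore suppose that all sets $Z(\eta,t)$ lie in one closed ball $\mathbb B$, that $\phi$ and $g$ are bounded for $x\in\mathbb B$, and that a single $\Lambda$ serves in (5) for all $x\in\mathbb B$ and all $\eta$.

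Let $v(\sigma)$ be the supremum of $P$ over policies with $\Gamma(y)\le\sigma$. This function is nondecreasing, and $v(\rho+)$ denotes its right limit at $\rho$.

**DEFINITION 1.** Problem B is *calm* if it is feasible and there is a constant $K$ such that

$$v(\sigma)\le v(\rho+)+K(\sigma-\rho)\qquad\text{for all }\sigma>\rho. \tag{7}$$

This is a weak form of Clarke's condition [8, Sect. 6.4]. Sufficient conditions are given in Section 4.

For $b\in E^n$, let $b_{-k}\in E^{n-1}$ be obtained by deleting the $k$th component.

**DEFINITION 2.** The path $a$ is *$\kappa$-rough* if the set of times at which

$$a_k(t)=\psi_1(a_{-k}(t),t)-\psi_0(a_{-k}(t),t) \tag{8}$$

has measure zero, for every $k$ and all $\kappa$-regular real functions $\psi_0,\psi_1$ that are convex in their first argument.

For $n=1$ this says that $a$ agrees with no $\kappa$-Hölder function on a set of positive measure. Roughness is preserved on multiplying by a nonzero scalar and on adding a $\kappa$-Hölder path.

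**THEOREM 1 (Existence).** *If $a$ is $\kappa$-rough and Problem B is calm, then the problem has an optimal solution, and every maximizing sequence has a subsequence converging almost everywhere to an optimal solution. If $a$ is also continuous, then every optimal solution is, after modification on a null set, continuous at almost every point.*

Four lemmas are needed. The first is the usual mixing argument, and the second is a form of Filippov's estimate [12].

**LEMMA 1.** *Let $u^0,u^1:[0,T]\to\mathbb B$ be measurable and $0\le\lambda\le1$. There are measurable functions $w^d$, with $w^d(t)\in\{u^0(t),u^1(t)\}$, such that*

$$\int_0^tG(w^d(s),s)\,ds\to\int_0^t\{(1-\lambda)G(u^0(s),s)+\lambda G(u^1(s),s)\}\,ds$$

*uniformly in $t$, for every bounded $G$ which is continuous in its first argument and measurable in its second.*

*Proof.* Use $u^1$ where the fractional part of $d\cdot t$ is less than $\lambda$, and $u^0$ elsewhere. The indicators of these sets converge weakly in $L^2$ to $\lambda$. The convergence of the integrals is uniform by equicontinuity. Q.E.D.

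**LEMMA 2.** *Let $\bar y\in C_p[0,T]$, let $u(t)\in Z(\bar y(t),t)$ be measurable, and put*

$$Y_u(t)=\int_0^tg(u(s),\bar y(s),s)\,ds .$$

*There is a policy $z$, with trajectory $y$, such that*

$$\|z-u\|+\|y-\bar y\|\le C\|Y_u-\bar y\|,$$

*where $C$ depends only on $\Lambda$ and $T$.*

*Proof.* Start with $z^0=u$ and $y^0=\bar y$. Put $y^{j+1}(t)=\int_0^tg(z^j,y^j,s)\,ds$, and let $z^{j+1}(t)$ be a measurable choice of a point of $Z(y^{j+1}(t),t)$ nearest to $z^j(t)$. Then $|z^{j+1}-z^j|\le\Lambda|y^{j+1}-y^j|$ pointwise, and induction gives

$$|y^{j+1}(t)-y^j(t)|\le\|Y_u-\bar y\|\,\frac{(\Lambda(\Lambda+1)t)^j}{j!}.$$

Both sequences converge uniformly, and their limits have the stated properties. Q.E.D.

For $b\in E^n$ and $\xi=(\eta,q)\in E^{2p}$ define

$$\mathcal H(x;b,\xi,t)=\phi(x,\eta,t)+b'x+q'g(x,\eta,t).$$

Let $M(b,\xi,t)$ be its maximum over $x\in Z(\eta,t)$, and $X(b,\xi,t)$ the set of maximizers. The function $M$ is $\kappa$-regular and convex in $b$, and $X$ has a closed graph. The next lemma is a maximum principle for sequences.

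**LEMMA 3.** *Let Problem B be calm, and let $z^d$ be policies, with trajectories $y^d$, such that*

$$\limsup_{d\to\infty}\Gamma(y^d)\le\rho,\qquad P(z^d)\to v(\rho+). \tag{9}$$

*There is a function $\xi(\cdot)=(\bar y(\cdot),q(\cdot))$ of bounded variation such that, along a subsequence, $y^d\to\bar y$ uniformly and*

$$\operatorname{dist}\big(z^d(t),X(a(t),\xi(t),t)\big)\to0\quad\text{a.e.}$$

*Proof.* The trajectories have a common Lipschitz constant, so a subsequence converges uniformly to a Lipschitz function $\bar y$ with $\Gamma(\bar y)\le\rho$. Let $\mathcal U$ be the set of measurable selections of $Z(\bar y(t),t)$, and for $u\in\mathcal U$ put

$$J(u)=\int_0^T\{\phi(u(t),\bar y(t),t)+a(t)'u(t)\}\,dt .$$

Write $\varepsilon=\|Y_u-\bar y\|$. Lemma 2 supplies a policy with $\Gamma(y)\le\rho+C_1\varepsilon$ and $P(z)\ge J(u)-C_1\varepsilon$, where $C_1$ is independent of $u$. Hence (7) gives

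$$J(u)-v(\rho+)\le C_2\|Y_u-\bar y\|,\qquad u\in\mathcal U. \tag{10}$$

Let $\mathcal K$ be the closure in $C_p[0,T]\times E^1$ of the set of pairs $(Y_u-\bar y,\,J(u)-v(\rho+))$. It is convex by Lemma 1. Choose $u^d\in\mathcal U$ pointwise nearest to $z^d$. Then $\|u^d-z^d\|\to0$, so $Y_{u^d}\to\bar y$ and $J(u^d)\to v(\rho+)$. Thus $\mathcal K$ contains the origin.

By (10), $\mathcal K$ misses the open convex cone $\{(w,r):r>C_2\|w\|\}$. Some continuous linear functional is therefore nonpositive on $\mathcal K$ and positive on the cone, and we normalize it to equal $1$ at $(0,1)$. This yields a finite vector measure $\nu$ with

$$J(u)+\int Y_u'\,d\nu\le v(\rho+)+\int\bar y'\,d\nu,\qquad u\in\mathcal U .$$

Set $q(s)=\nu([s,T])$. By Fubini's theorem the left side equals $\int_0^T\mathcal H(u(t);a(t),\xi(t),t)\,dt$, and along $u^d$ it tends to the right side. Taking for $u$ a measurable selection of $X(a(t),\xi(t),t)$, we conclude that the nonnegative functions

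$$M(a(t),\xi(t),t)-\mathcal H(u^d(t);a(t),\xi(t),t)$$

tend to zero in $L^1$. A subsequence tends to zero almost everywhere. The assertion follows from the compactness of $Z(\bar y(t),t)$. Q.E.D.

The last lemma adds parameters to Zajíček's description [21] of the points where a convex function is not differentiable.

**LEMMA 4.** *There is a countable family of triples $(k,\psi_0,\psi_1)$, depending only on $\phi,g,Z$, with the following properties. Each $\psi_i(b_{-k},\xi,t)$ is $\kappa$-regular and convex in $b_{-k}$. Whenever $X(b,\xi,t)$ has more than one point, some triple satisfies*

$$b_k=\psi_1(b_{-k},\xi,t)-\psi_0(b_{-k},\xi,t). \tag{11}$$

*Proof.* For an index $k$, a positive integer $j$, and a rational $r$, put

$$\Phi_{kjr}(b_{-k},\xi,t)=\min_{|b_k|\le j}\{M(b,\xi,t)-rb_k\}.$$

This function is $\kappa$-regular. It is convex in $b_{-k}$, being a partial minimum of a convex function over an interval.

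Suppose $x,\tilde x\in X(b,\xi,t)$ and $x_k<\tilde x_k$. Both points are subgradients of $M(\cdot,\xi,t)$ at $b$. Thus, for $x_k\le r\le\tilde x_k$ and all real $\tau$,

$$M(b+\tau e_k,\xi,t)\ge M(b,\xi,t)+\tau r,$$

where $e_k$ is the $k$th unit vector. If $j\ge|b_k|$, it follows that $\Phi_{kjr}(b_{-k},\xi,t)=M(b,\xi,t)-rb_k$. Choose rationals $r_1<r_0$ in $[x_k,\tilde x_k]$ and subtract the two identities. This gives (11) with $\psi_i=\Phi_{kjr_i}/(r_0-r_1)$. Q.E.D.

*Proof of Theorem 1.* Take any sequence satisfying (9); one exists by the definition of $v(\rho+)$. Let $\xi(\cdot)$ be given by Lemma 3. Since $\xi$ is bounded and differentiable almost everywhere, the sets

$$A_j=\{t:|\xi(s)-\xi(t)|\le j|s-t|\text{ for all }s\}$$

cover almost all of $[0,T]$. On $A_j$ the function $\xi$ agrees with a Lipschitz function $\xi^j$ defined on $[0,T]$.

For each triple of Lemma 4 the functions $\psi_i(\cdot,\xi^j(t),t)$ are admissible in Definition 2. Since $a$ is rough, $X(a(t),\xi(t),t)$ consists of a single point $\bar z(t)$ for almost every $t$. By Lemma 3, $z^d\to\bar z$ almost everywhere along a subsequence.

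By bounded convergence, $\bar z$ is a feasible policy with trajectory $\bar y$, and $P(\bar z)=v(\rho+)$. Hence $\bar z$ is optimal and $v(\rho)=v(\rho+)$. In particular every maximizing sequence satisfies (9), so the argument applies to it.

Finally, let $a$ be continuous and let $\bar z$ be any optimal solution. Apply the argument to the constant sequence $\bar z$, and modify $\bar z$ on a null set so that $\bar z(t)\in X(a(t),\xi(t),t)$ for all $t$. The map $X$ has a closed graph and values in $\mathbb B$. Thus $\bar z$ is continuous wherever $\xi$ is continuous and $X(a(t),\xi(t),t)$ is a singleton. Q.E.D.

## 3. THE NECESSITY OF ROUGHNESS

A path which is not rough already fails for very simple constraints. The problems constructed next omit (4), that is, $\Gamma=0=\rho$, and so they are calm.

**THEOREM 2 (Converse).** *Suppose the bounded measurable path $a$ is not $\kappa$-rough. Among the problems B with $\kappa$-regular data in which $Z$ is a fixed box, $g$ is a coordinate of $x$, and (4) is absent, there is*

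(i) *one with no optimal solution, and*

(ii) *one with an optimal solution which cannot be made continuous almost everywhere by modification on a null set.*

*Proof.* We may suppose that (8) holds with $k=1$ on a set $A$ of positive measure. Write $x=(x_1,\hat x)$, take $r\ge\sup_t|a(t)|$, and define the $\kappa$-regular functions

$$\psi_i^*(\hat x,t)=\max_{|b|\le r}\{b'\hat x-\psi_i(b,t)\},\qquad i=0,1 .$$

Let $Q\subset E^{n-1}$ be a closed cube containing all subgradients of the functions $\psi_i(\cdot,t)$ at points $|b|\le r$. Then

$$\max_{\hat x\in Q}\{b'\hat x-\psi_i^*(\hat x,t)\}=\psi_i(b,t),\qquad|b|\le r. \tag{12}$$

For $n=1$ this means simply $\psi_i^*=-\psi_i$. Put $Z=[0,1]\times Q$, $g=x_1$, and

$$\phi_0(x,t)=-(1-x_1)\psi_1^*(\hat x,t)-x_1\psi_0^*(\hat x,t)-x_1(1-x_1).$$

Let $N(t)$ be the larger of $\psi_1(a_{-1}(t),t)$ and $a_1(t)+\psi_0(a_{-1}(t),t)$. These two numbers are equal on $A$. By (12),

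$$\phi_0(x,t)+a(t)'x\le N(t)-x_1(1-x_1),\qquad x\in Z. \tag{13}$$

Also by (12), there are measurable $u^0(t),u^1(t)\in Z$ at which the left side equals $N(t)$, which coincide off $A$, and whose first components on $A$ are $0$ and $1$ respectively. For a Lipschitz function $Y$ to be chosen, take

$$\phi(x,\eta,t)=\phi_0(x,t)-(\eta-Y(t))^2 .$$

(i) Let $Y(t)=\frac12\int_0^t(u^0_1+u^1_1)\,ds$. By (13) and Lemma 1 with $\lambda=\frac12$, the supremum of $P$ is $\int_0^TN\,dt$. A policy attaining it must have $z_1\in\{0,1\}$ almost everywhere and $y=Y$. The latter forces $z_1=\frac12$ almost everywhere on $A$, a contradiction.

(ii) List as $I_1,I_2,\dots$ the rational intervals meeting $A$ in positive measure, each twice in succession. Choose measurable $S_j\subset I_j\cap A$ whose measures satisfy $0<|S_{j+1}|<|S_j|/3$. The sets $S_j\setminus\bigcup_{i>j}S_i$ are disjoint and have positive measure. Let $S$ be their union over even $j$.

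Let $u=u^1$ on $S$ and $u=u^0$ elsewhere, and put $Y(t)=\int_0^tu_1\,ds$. Then $u$ is optimal by (13). Its first component takes each of the values $0$ and $1$ on a set of positive measure in every $I_j$. Every representative of $u$ is therefore discontinuous at every density point of $A$. Q.E.D.

Calmness cannot be dropped from Theorem 1, however rough the price. Let $n=1$, $Z=[0,1]$, $g=x$, and $\phi=-x(1-x)$, and let $a$ be any price path. For $d\ge3$, Lemma 1 gives a policy $z^d$ with values in $\{1/d,1-1/d\}$ such that

$$\|y^d-t/2\|<\frac1d,\qquad\Big|\int_0^Ta\,(z^d-\tfrac12)\,dt\Big|<\frac{T}{2d}.$$

Let $\rho=0$, and let $\Gamma$ be the distance to the compact set consisting of $t/2$ and the $y^d$. The feasible policies are the constant $\frac12$ and the $z^d$. Their values are all strictly below their supremum $\frac12\int_0^Ta\,dt$.

## 4. CALM PROBLEMS AND ROUGH PRICES

This section gives ways of checking the two hypotheses of Theorem 1 from the data.

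**LEMMA 5.** *With the other data fixed, Problem B is calm for almost every $\rho$ for which it is feasible. A feasible problem is calm at a given $\rho$ if either*

(i) *every policy satisfies (4), or*

(ii) *$\phi,g,Z$ do not depend on the state, $\Gamma$ is convex, and some policy has $\Gamma(y)<\rho$.*

*Proof.* On the half-line of feasible levels $v$ is bounded and monotone, and (7) holds wherever $v$ has a finite derivative. In case (i), $v$ is constant on $[\rho,\infty)$.

In case (ii), let $z^0$ have $\Gamma(y^0)=\rho-s$ with $s>0$, and let $z^1$ have $\Gamma(y^1)\le\sigma$ with $\sigma>\rho$. Mix them by Lemma 1, giving $z^0$ the weight $\lambda=(\sigma-\rho)/(\sigma-\rho+s)$. The mixtures are policies, and along them $\limsup\Gamma\le\rho$. Hence

$$v(\rho+)\ge P(z^1)-2\lambda\sup|P|,$$

which gives (7) with $K=2\sup|P|/s$. Q.E.D.

Concavity can now be removed from Problem A. The condition on $f$ below corresponds to assumptions (5) and (6) of [18], and constraints are understood almost everywhere.

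**COROLLARY 1.** *In Problem A let $\Psi,f,g,h$ be $\kappa$-regular, let $g$ and $h$ have at most linear growth, and let $f(\cdot,t)$ be continuously differentiable. Suppose there is $\delta>0$ such that, for $x\ge0$ and $0\le t\le T$, each $\partial f_i/\partial x_k$ is either identically zero or everywhere at least $\delta$, the latter holding for at least one $i$ for each $k$. Add $a(t)'z(t)$ to the integrand, where $a$ is $\kappa$-rough. If*

$$h(y(t),t)\ge f(0,t)\quad\text{for all }t\text{ and all bounded measurable }z\ge0, \tag{14}$$

*then an optimal solution exists. Without (14), the problem with constraints $f_i\le h_i+\tau$ has an optimal solution for almost every $\tau$ for which it is feasible.*

Condition (14) follows from the sign conditions (7), (31), and (32) of [18].

*Proof.* Put $\rho=0$ and

$$Z(\eta,t)=\{x\ge0:f_i(x,t)\le\max(h_i(\eta,t),f_i(0,t))\text{ for all }i\},$$

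$$\Gamma(y)=\max_{i,t}\{f_i(0,t)-h_i(y(t),t)\}.$$

Since $f$ is nondecreasing on the orthant, (2)–(4) describe the feasible set of Problem A. The sets $Z(\eta,t)$ contain $0$, are compact, and grow at most linearly in $\eta$, so (6) holds.

Suppose $x\ge0$ violates the inequalities defining $Z(\eta,t)$ by at most $\varepsilon$. Replace each $x_k$ by $\max(x_k-\varepsilon/\delta,0)$. For each $i$, either all variables on which $f_i$ depends become zero, or $f_i$ decreases by at least $\varepsilon$. The new point thus lies in $Z(\eta,t)$. This estimate and the regularity of $f$ and $h$ show that $Z$ is $\kappa$-regular. Under (14), Lemma 5(i) and Theorem 1 apply.

In general let $w(\tau)$ be the value of the problem with each $h_i$ replaced by $h_i+\tau$, and make the same construction for that problem. Then $v(0)=w(\tau)$ and $v(\sigma)\le w(\tau+\sigma)$ for $\sigma>0$. As $v$ is bounded above, (7) holds wherever the monotone function $w$ has a finite derivative. Q.E.D.

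**THEOREM 3 (Rough Prices).**

(i) *Let $k(j)\in\{1,\dots,n\}$ be congruent to $j$ modulo $n$. The path*

$$a^*(t)=\sum_{j=1}^\infty j!\,2^{-\kappa j^2}\sin(2^{j^2}t)\,e_{k(j)} \tag{15}$$

*is $\kappa$-rough, and is Hölder continuous of every order less than $\kappa$.*

(ii) *The continuous $\kappa$-rough paths form a residual subset of $C_n[0,T]$.*

(iii) *Almost every path of a standard Brownian motion $W$ in $E^n$ is $\kappa$-rough for all $\kappa\ge\frac12$ and for no $\kappa<\frac12$.*

*Proof.* If $a$ is not $\kappa$-rough, then (8) gives an index $k$, an integer $C$, and a set $A$ of positive measure such that

$$|a_k(t)-a_k(s)|\le C\big(|t-s|^\kappa+|a_{-k}(t)-a_{-k}(s)|\big),\qquad s,t\in A. \tag{16}$$

In each case we exclude (16).

(i) The Hölder property follows from $\sum_j j!\,2^{-\varepsilon j^2}<\infty$ for $\varepsilon>0$. Let $t$ be a density point of $A$, and let $j$ be large with $k(j)=k$. The sets where $\sin(2^{j^2}s)\ge\frac12$ and where $\sin(2^{j^2}s)\le-\frac12$ each fill a third of $[t,t+2\pi2^{-j^2}]$. They therefore contain points $s_1$ and $s_2$ of $A$.

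Between these points the $j$th term of (15) changes by at least $c_j=j!\,2^{-\kappa j^2}$. The earlier terms together change by at most

$$2\pi2^{-j^2}\sum_{i<j}i!\,2^{(1-\kappa)i^2}\le4\pi c_j/j,$$

and the later ones by at most $2\sum_{i>j}c_i=o(c_j)$. Also $|s_1-s_2|^\kappa=o(c_j)$. This contradicts (16).

(ii) For fixed $k$ and $C$, consider the continuous paths satisfying (16) on some closed set of measure at least $1/C$. They form a closed set, because the nonempty closed subsets of $[0,T]$ are compact in the Hausdorff metric and Lebesgue measure is upper semicontinuous on them. By the proof of (i), this set misses the dense family $a^0+\varepsilon a^*$, with $a^0$ Lipschitz and $\varepsilon>0$. These countably many nowhere dense sets contain all continuous paths that are not rough.

(iii) For $\kappa<\frac12$ the path is itself $\kappa$-Hölder, and so is not rough. It remains to exclude (16) for $\kappa=\frac12$.

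Fix $t<T$, $k$, and $C$. Consider the event that the inequality in (16), with $a=W$, fails for every $s\in[t+2^{-l-1},t+2^{-l}]$. Its probability is independent of $l$ by scaling. It is positive because the event contains a neighborhood of a steep linear path. By Blumenthal's zero–one law, almost surely the event occurs for infinitely many $l$.

By Fubini's theorem, almost surely this holds for almost every $t$ and all $k$ and $C$. No such $t$ can be both a member and a density point of a set $A$ satisfying (16). Q.E.D.

## 5. REGULARITY UNDER BROWNIAN PRICES

Theorems 1 and 3 give a single event of probability one on which all calm problems with $\kappa\ge\frac12$ have solutions. For a fixed technology much more is true.

**THEOREM 4 (Partial Regularity).** *Let $\kappa\ge\frac12$, and let $\phi,g,Z,\Gamma,\rho$ be nonrandom. Let $a=a^0+\sigma_0W$, where $a^0$ is a nonrandom $\kappa$-Hölder path and $\sigma_0>0$. With probability one, if Problem B is calm, then its optimal solution is unique up to null sets and has a representative whose discontinuities form a set of Hausdorff dimension at most $\frac12$. The number $\frac12$ cannot be lowered.*

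The function $\xi$ of Lemma 3 depends on the entire price path, so it cannot be treated as a given drift. The following lemma deals with all possible $\xi$ at once.

**LEMMA 6.** *Let $\psi(b,\xi,t)$ be a nonrandom $\frac12$-regular real function on $E^{n-1}\times E^N\times[0,T]$, and put*

$$D(\xi,t)=W_k(t)-\psi(W_{-k}(t),\xi,t).$$

*Almost surely, for every function $\xi(\cdot)$ of bounded variation, the set $\{t:D(\xi(t),t)=0\}$ has Hausdorff dimension at most $\frac12$.*

*Proof.* By scaling take $T=1$. For $\delta=2^{-l}$, a *$\delta$-cell* is an interval $((j-1)\delta,j\delta]$ in $[0,1]$. Fix $R>0$ and $\varepsilon\in(0,\frac12)$. We first show that almost surely, for all small $\delta$, all $|\xi|\le R$, and all cells $I$ with $|I|\ge\delta$,

$$\{t\in I:|D(\xi,t)|\le\delta^{1/2}\}\ \text{ meets at most }\ \delta^{-2\varepsilon}(|I|/\delta)^{1/2}\ \ \delta\text{-cells}. \tag{17}$$

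Fix $\delta$, $\xi$, and $I$. Let $G_j$ be the event $|D(\xi,j\delta)|\le\delta^{1/2-\varepsilon}$, and let $S$ count the points $j\delta\in I$ for which $G_j$ occurs. Let $\mathcal F_i$ be generated by the whole of $W_{-k}$ and by $W_k$ up to time $i\delta$. The bound on the Gaussian density gives

$$\Pr(G_j\mid\mathcal F_i)\le\delta^{-\varepsilon}(j-i)^{-1/2},\qquad j>i .$$

Thus, for $i\delta$ in the closure of $I$,

$$\sum_{j\ge i,\ j\delta\in I}\Pr(G_j\mid\mathcal F_i)\le3\delta^{-\varepsilon}(|I|/\delta)^{1/2}.$$

Expand $S^r$, order the indices, and condition successively. For each positive integer $r$ this gives

$$\mathrm E\,S^r\le r!\,\big(3\delta^{-\varepsilon}(|I|/\delta)^{1/2}\big)^r .$$

So $S$ exceeds the bound in (17) with probability at most $r!\,3^r\delta^{\varepsilon r}$.

Restrict $\xi$ to a $\delta$-net of the ball $|\xi|\le R$ with $O(\delta^{-N})$ points. There are then $O(\delta^{-N-1})$ pairs $(\xi,I)$. Taking $\varepsilon r>N+1$, the Borel–Cantelli lemma shows that almost surely no pair exceeds the bound when $\delta$ is small.

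Almost surely $W$ is Hölder of order $(1-\varepsilon)/2$. Moving an arbitrary $\xi$ to the net, and $t$ to the right end of its $\delta$-cell, therefore changes $D$ by $O(\delta^{(1-\varepsilon)/2})=o(\delta^{1/2-\varepsilon})$. This proves (17).

Now fix a path for which (17) holds for all integers $R$ and all rational $\varepsilon$. Let $\xi(\cdot)$ have bounded variation, and choose a finite measure $\mu$ with $|\xi(t)-\xi(s)|\le\mu([s,t])$ for $s<t$. For $\frac12<\beta<1$ put

$$A_j=\{t:\mu([t-r,t+r])\le jr^\beta\text{ for all }r>0\}.$$

By Vitali's covering lemma, the complement of $A_j$ is covered by intervals whose lengths have $\beta$th powers summing to at most $10^\beta\mu([0,1])/j$. The complement of $\bigcup_jA_j$ thus has dimension at most $\beta$. Since $\beta>\frac12$ is arbitrary, it suffices to show that each set

$$F=\{t\in A_j:t>0,\ D(\xi(t),t)=0\}$$

has dimension at most $\frac12$.

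Choose $1<\gamma<2\beta$ and put $\delta_i=2^{-\lceil\gamma^i\rceil}$, so that $\delta_i^\beta=o(\delta_{i+1}^{1/2})$. Let $N_i$ be the number of $\delta_i$-cells meeting $F$. If such a cell $I$ contains $s\in F$, then for large $i$ every $t\in F\cap I$ satisfies

$$|D(\xi(s),t)|=|D(\xi(s),t)-D(\xi(t),t)|\le Cj\delta_i^\beta\le\delta_{i+1}^{1/2}.$$

By (17), applied with the constant $\xi(s)$,

$$N_{i+1}\delta_{i+1}^{1/2}\le\delta_{i+1}^{-2\varepsilon}\,N_i\delta_i^{1/2}$$

for large $i$. For nonempty $F$, iteration gives

$$\log_2N_i\le O(1)+\tfrac12\lceil\gamma^i\rceil+2\varepsilon\sum_{l\le i}\lceil\gamma^l\rceil .$$

The dimension of $F$ is therefore at most $\frac12+2\varepsilon\gamma/(\gamma-1)$. Let $\varepsilon\to0$. Q.E.D.

*Proof of Theorem 4.* Absorbing $a^0$ into $\phi$ and dividing by $\sigma_0$, we may take $a=W$. Existence follows from Theorems 1 and 3.

By the proof of Theorem 1, an optimal solution has a representative whose discontinuities are of two kinds. They are discontinuities of $\xi$, which are countable, or times at which one of the relations (11) holds with $b=W(t)$ and $\xi=\xi(t)$. These relations are nonrandom and countable in number. Lemma 6, with $\psi=\psi_1-\psi_0$, gives the dimension bound.

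Uniqueness follows by a standard argument for Gaussian maxima. The feasible set does not depend on $a$, and when it is nonempty the optimal value $\mathcal V(a)$ is convex and Lipschitz in $a$. Let $e(t)=t^ie_k$ with $i\ge1$. The function $\tau\mapsto\mathcal V(W+\tau e)$ is differentiable outside a countable set. By Fubini's theorem it is almost surely differentiable at some nonrandom $\tau$, and hence, by the Cameron–Martin theorem, at $0$. For every optimal $z$, the number $\int_0^Te(t)'z(t)\,dt$ is a subgradient at $0$. Almost surely, then, all optimal solutions have the same such moments, and so coincide.

For sharpness take $n=1$, $a=W$, $Z=[0,1]$, and $\phi=g=0$, and omit (4). The optimal solution is the indicator of $\{W>0\}$. Almost surely the maximum and minimum of $W$ on every rational interval are nonzero, so $W$ takes both signs near each of its zeros. Every representative is therefore discontinuous on the zero set of $W$, which almost surely has dimension $\frac12$ [15, Chap. 4]. Q.E.D.

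The idea that an irregular linear functional selects a single point at almost every time appears in Bressan [3]. He showed that, for a generic continuous direction, trajectories of a differential inclusion which maximize velocity in that direction have extremal velocities. Bressan and Staicu [6] used a Brownian direction, and Bressan, Mazzola, and Nguyen [4] obtained the bang-bang theorem for linear systems from a generic linear cost. Theorem 1 rests on the same idea, applied to nonlinear state-constrained optimization, where an unknown shadow price enters the functional. Together with Theorem 2 it identifies exactly which paths serve for all calm problems at once.

Balka and Peres [1, Theorem 1.2] proved that almost surely a scalar Brownian path has bounded variation on no set of dimension greater than $\frac12$. For $n=1$ and Lipschitz $\psi$ this implies Lemma 6, and our passage to the sets $A_j$ follows their Lemma 4.1. For $n>1$ the barrier $\psi$ moves with the other Brownian coordinates and need not have bounded variation. The counting argument above takes the place of their use of Kaufman's dimension doubling theorem.

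## 6. EXAMPLE—OPTIMAL POLICIES FOR AN OIL TERMINAL

In the model of [18, Sect. 6], the vector $z$ consists of the unloading rates $\alpha$, the rates $\beta$ from the tanks to the refinery, and the recycling rates. The instantaneous constraints confine $z(t)$ to a set $Z_0(t)$. With a concave production function $\Pi$, the cumulative constraints are

$$\begin{gathered}0\le\Omega+\int_0^t(\alpha-\beta)\,ds\le\theta,\qquad L(t)\le\int_0^t\alpha\,ds\le U(t),\\ H(t)\le\int_0^t\Pi(z(s),s)\,ds\le V(t).\end{gathered} \tag{18}$$

The profit is $\int_0^T\{m(t)'\Pi(z(t),t)-c(z(t),t)\}\,dt$, where $m$ is the vector of market prices and $c$ is a convex cost. We take the bounds to be continuous. The terminal is *strictly feasible* if some policy satisfies all of (18) strictly on $[0,T]$.

Strict feasibility does not ensure an optimal policy. Take one crude and one product, with $T=2$, $0\le\alpha,\beta\le1$, and

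$$\Pi=\tfrac12\beta(3-\beta),\qquad c=0,\qquad m(t)=2-t,\qquad\Omega=0.05,\qquad\theta=0.1,$$

$$L(t)=t-0.55,\qquad U=3,\qquad H=-1,\qquad V(t)=\tfrac12(1+t).$$

Letting $\alpha=\beta$ be the indicator of $[0.52,2]$ shows strict feasibility. If $Q(t)=\int_0^t\Pi\,ds$, then the profit equals $\int_0^2Q\,dt$, and every feasible policy has

$$Q(t)\le Q^*(t)=\min\{t,\tfrac12(1+t)\}.$$

Let $\alpha=\beta=1$ on $[0,1]$, and let $\alpha=\beta$ be alternately $0$ and $1$ on $2d$ equal parts of $[1,2]$. For $d\ge5$ this policy is feasible, and $Q\ge Q^*-1/(4d)$. An optimal policy must therefore have $Q=Q^*$. This forces $\beta=1$ on $[0,1]$ and $\beta=(3-\sqrt5)/2<0.39$ on $[1,2]$, almost everywhere. The final tank level then exceeds $0.05+1.45-1.39=0.11$, which is more than the capacity. No optimal policy exists.

**COROLLARY 2.** *Let the terminal be strictly feasible, let the sets $Z_0(t)$ be nonempty and compact, and let $\Pi$, $c$, and $Z_0$ be $\kappa$-regular. An optimal policy exists in each of the following cases.*

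(i) *A charge $b(t)'z(t)$ is added to the cost, and the joint path $(b,m)$ is $\kappa$-rough.*

(ii) *There is one crude and one product, $Z_0=[0,A]\times[0,B]$, the function $\Pi=\Pi(\beta)$ has a continuous positive derivative on $[0,B]$, the cost $c$ is independent of $\alpha$, and $m$ is $\kappa$-rough.*

*Proof.* In case (i), use $(-z,\Pi(z,t))$ as the control and its integral as the state. Let $\Gamma$ be the largest signed violation in (18), which is a convex Lipschitz functional.

In case (ii), use $x=\Pi(\beta)$ as the control and $\int_0^t(\Pi^{-1}(x),x)\,ds$ as the state. Let $\Gamma$ be the minimum, over unloading rates $0\le\alpha\le A$, of the largest signed violation. The integrals of these rates form a compact convex subset of $C_1[0,T]$. The minimum is therefore attained, and $\Gamma$ is again convex and Lipschitz.

In both cases Lemma 5(ii) and Theorem 1 apply with $\rho=0$. Q.E.D.

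The terminal constructed above falls under case (ii) once its price is replaced by $2-t+\varepsilon W(t)$. For each $\varepsilon>0$ it almost surely has an optimal policy. By Theorem 4, the optimal flow to the refinery is then unique and can be chosen continuous outside a set of dimension at most $\frac12$.
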